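\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pib}{\overline{\pi}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Rate-Distortion Theory for Secrecy Systems\\ with Joint Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Schieler and Cuff determined the tradeoff among communication rate, secret key rate, and payoff against an adversary who causally observes the source and the reconstruction through two separate memoryless channels. They left open the case of one channel acting on both. That case is studied here for finite alphabets and real-valued payoffs. If the likelihood of every channel output is a function of the source symbol times a function of the reconstruction symbol, their formula remains exact, and it extends to a single-letter region that also accounts for the decoder's private randomness. For every other channel the formula fails for some source and payoff, provided that symbols may carry components the channel ignores. With unrestricted decoders, the optimal payoff is uncomputable in general, even for uniform sources and deterministic channels. It is also shown that deterministic encoders attain the whole region for every channel.
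\end{abstract}

\section{Introduction}
In ``Rate-Distortion Theory for Secrecy Systems'' \cite{SC}, Schieler and Cuff strengthened Yamamoto's model \cite{Yam} by letting the adversary watch the past of the system. A transmitter observes an i.i.d.\ source $X^n$ and sends a public message to a receiver, who shares a key with him and produces $Y^n$. Before acting at time $i$, the adversary sees the message and a disclosure $W^{i-1}$. Suppose that $W$ consists of the outputs of two separate channels, one applied to $X$ and one to $Y$. The main theorem of \cite{SC} says that the closure of the achievable triples of message rate, key rate, and payoff is given by
\begin{equation}\label{sc}
R\ge I(X;U,V),\qquad R_0\ge I(W;V|U),\qquad \Pi\le\min_{z(u)}\E\,\pi(X,Y,z(U)),
\end{equation}
as $(U,V)$ ranges over Markov chains $X-(U,V)-Y$.

An adversary may instead see an outcome of the two actions, such as their sum or whether they agree. The disclosure is then the output of a joint channel $T(w|x,y)$. The authors of \cite{SC} note that their achievability proof covers such channels and that a converse is missing. They also suggest, without proof, that the encoder can be deterministic. Later work has carried causal disclosure to other networks \cite{SatCuff,WBZ}. We know of none that settles either question.

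In this work we answer both. Call $T$ \emph{rank one} if each matrix $T(w|\cdot,\cdot)$ has rank at most one. We prove that \eqref{sc} is exact for all rank-one channels, and we add to it the exact cost of the decoder's private randomness. No other channel has this property for all sources and payoffs, once symbols are allowed undisclosed components. Moreover, the formula cannot be repaired: no algorithm approximates the optimal payoff for general joint channels. Deterministic encoders suffice throughout.

Several ingredients have earlier sources. Our coding scheme refines that of \cite{SC}, and our converse for rank-one channels is theirs combined with the rectangle property of communication complexity \cite{KN}. Private randomness has been accounted for in channel synthesis \cite{Cuff} and in compression with realism constraints \cite{HWG}. In repeated games, Gossner and Tomala \cite{GT} studied how signals create correlation, and Gossner and H\"orner \cite{GH} characterized the signal structures that leave the minmax unchanged. Undecidability is known for network coding \cite{Li}, and uncomputability has recently been reported for quantum capacity \cite{QC} and Gaussian networks \cite{GN}. Like \cite{QC}, we reduce from the subgroup tests of \cite{BCLV,BCV} and let the time indices serve as the points of a finite group action. What forces the action to exist in our setting is the saving of key that we describe next.

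\subsection{Saving key by disclosing early}
Suppose the transmitter holds a private bit $A$, the receiver holds a private bit $B$, and they share two secret bits $D(0),D(1)$. The channel discloses $G=A\oplus B$ and $D(G)$. Later the same four bits are played again and disclosed in full. The first step spends one shared bit. So does the second, because the adversary already knows the other.

At the second step, $A$ and $B$ are perfectly correlated from the adversary's point of view. The two nodes paid nothing for this correlation, and neither of them knows $G$. The scheme behind \eqref{sc} can imitate the correlation only by spending a third bit of key.

\subsection{Organization}
Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:example} turns the example into a counterexample to \eqref{sc}. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the coding theorem. Section~\ref{sec:other} treats channels that are not rank one, and Section~\ref{sec:unc} proves uncomputability.

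\section{Preliminaries}\label{sec:prelim}
All alphabets are finite, logarithms are in base two, and $[n]=\{1,\dots,n\}$. We write $\KL$ for relative entropy and $h$ for binary entropy. A \emph{problem} consists of a source law $P_X$, a channel $T(w|x,y)$, and a payoff $\pi:\mathcal X\times\mathcal Y\times\mathcal Z\to\mathbb R$. The value $-\infty$, which \cite{SC} permits under one criterion, is not considered.

\begin{defn}
An $(n,R,R_0,R_1)$ code has a shared key $K$ and a decoder seed $L$, uniform on sets of at most $2^{nR_0}$ and $2^{nR_1}$ elements. The key, the seed, and the i.i.d.\ source $X^n$ are independent. The encoder $P_{M|X^nK}$ selects one of at most $2^{nR}$ messages, and $Y^n$ is a function of $(M,K,L)$. An \emph{unrestricted} decoder is any channel $P_{Y^n|MK}$.
\end{defn}

The pair $(X^n,Y^n)$ passes through the memoryless channel $T$, with output $W^n$. The adversary knows the code and chooses $Z_i$ from $(M,W^{i-1})$. The legitimate nodes do not see $W^n$. For a law $p$ on $\mathcal X\times\mathcal Y$, put
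\[
\pib(p)=\min_z\E_p\,\pi(X,Y,z),\qquad \pib(X,Y|U)=\E\,\pib(P_{XY|U}).
\]
The function $\pib$ is concave and Lipschitz.

\begin{defn}
A tuple $(R,R_0,R_1,\Pi)$ is achievable if some sequence of $(n,R,R_0,R_1)$ codes satisfies the chosen criterion from \cite{SC}:
\begin{itemize}
\item {\sc avg}: $\liminf_n\frac1n\sum_i\pib(X_i,Y_i|M,W^{i-1})\ge\Pi$.
\item {\sc whp}: $\Pp[\frac1n\sum_i\pi(X_i,Y_i,Z_i)\ge\Pi]\to1$, uniformly over adversaries.
\item {\sc min}: $\liminf_n\min_i\pib(X_i,Y_i|M,W^{i-1})\ge\Pi$.
\end{itemize}
The closure of the achievable tuples is $\Rc$. With unrestricted decoders, the closure of the achievable triples $(R,R_0,\Pi)$ is $\Rc^\infty$.
\end{defn}

The three criteria turn out to give the same regions, so we use {\sc avg} unless we say otherwise.

\begin{defn}
The channel $T$ is \emph{rank one} if $T(w|x,y)=\alpha_w(x)\beta_w(y)$ for some nonnegative functions $\alpha_w,\beta_w$.
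\end{defn}

\begin{defn}
The set $\Sc_m$ consists of the tuples with nonnegative rates such that
\begin{equation}\label{Sm}
\begin{aligned}
mR&\ge I(X^m;U,V), & m(R_0+R_1)&\ge I(W^m;V,Y^m|U),\\
mR_0&\ge I(W^m;V|U), & m\Pi&\le\textstyle\sum_{i=1}^m\pib(X_i,Y_i|U,W^{i-1})
\end{aligned}
\end{equation}
for some chain $X^m-(U,V)-Y^m$ with $X^m$ i.i.d.\ according to $P_X$. Here $W^m$ is the channel output for $(X^m,Y^m)$. Omitting $R_1$ and its inequality defines $\Sc_m^\infty$.
\end{defn}

Thus $\Sc_1^\infty$ is the region \eqref{sc}. We will often use the following fact: if $X-V-Y$ and $f(X)=g(Y)$ almost surely, then $f(X)$ is a function of $V$.

\section{Two bits of key instead of three}\label{sec:example}
Let $X=(D,A,D',A')$ be uniform on six bits, where $D=(D(0),D(1))$ and $D'$ are pairs of bits. Let $Y=(\hat D,B,\hat D',B')$ have the same form. We call the unprimed variables the \emph{preview} and the primed ones the \emph{replay}. Write $\DD=(D,D')$, $G=A\oplus B$, $G'=A'\oplus B'$, and let a bar over a bit denote its complement. Define
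\[
W=(G,D(G),D',A',G'),\qquad \Theta=(G',D'(G')),\qquad \Phi=(G,D,D'(\bar G'),A').
\]
The adversary's action is a map $z$ from values of $\Theta$ to values of $\Phi$, and
\[
\pi=1-\one\{\hat\DD\ne\DD\}-32\cdot\one\{z(\Theta)=\Phi\}.
\]
Since $\Phi$ has five bits, $\pib(p)\le0$. Equality holds exactly when $\hat\DD=\DD$ almost surely and $\Phi$ is uniform and independent of $\Theta$.

\begin{proposition}\label{prop}
In this problem $(6,2,0)\in\Rc^\infty$, whereas every $(R,R_0,0)\in\Sc_1^\infty$ has $R_0\ge3$.
\end{proposition}

We use two lemmas. The first is proved in Section~\ref{sec:templ}.

\begin{lemma}\label{template}
For any problem, call $(V,X^m,Y^m)$ a \emph{template} if $X^m-V-Y^m$ and $\frac1m\sum_iP_{X_i}=P_X$. The letters $X_i$ need not be independent. For every template,
\[
\Big(H(P_X),\ \tfrac1mI(W^m;V),\ \tfrac1m\textstyle\sum_i\pib(X_i,Y_i|W^{i-1})\Big)\in\Rc^\infty.
\]
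\end{lemma}

\begin{lemma}\label{cell}
Let $D'$ be a pair of bits and $G'$ a bit. If $D'(\bar G')$ is uniform and independent of $\Theta=(G',D'(G'))$, then $H(D')\ge1+\frac12H(\Theta)$.
\end{lemma}
\begin{IEEEproof}
The parity $D'(0)\oplus D'(1)$ is uniform and independent of $\Theta$. The bit $D'(0)$ equals $D'(G')$ when the parity is $0$, and $D'(G')\oplus G'$ when it is $1$. Hence $H(D')=1+\frac12H(D'(G'))+\frac12H(D'(G')\oplus G')$. These last two bits together determine $\Theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
\emph{The bound on $\Sc_1^\infty$.} Payoff zero requires $\pib(P_{XY|U=u})=0$ for each $u$. Condition on $U=u$. Then $X-V-Y$, and $V$ determines $\DD$. The uniformity of $\Phi$ gives
\[
I(W;\DD)=1+H(D'),\qquad I(A';B'|\DD)=1-H(G'|D')=H(D')-H(\Theta).
\]
Also $I(W;V|\DD)\ge I(A';V|\DD)\ge I(A';B'|\DD)$. Adding these and using Lemma~\ref{cell}, we get $I(W;V)\ge1+2H(D')-H(\Theta)\ge3$.

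\emph{Achievability.} Take independent uniform $(D_i,A_i,B_i)$ for $0\le i\le m$, and let $V=(D_0,\dots,D_m)$. Letter $i\in[m]$ uses triple $i$ as its preview and triple $i-1$ as its replay, with $\hat\DD=\DD$. This is a template. The bits $G_i,D_i(G_i),D_i(\bar G_i),A_i$ are independent and uniform. Those that form $\Phi$ at time $i$ occur neither in $\Theta$ nor in $W^{i-1}$, so the payoff is zero. Finally $I(W^m;V)\le H(V)=2(m+1)$. Apply Lemma~\ref{template} and let $m\to\infty$.
\end{IEEEproof}

\subsection*{Discussion}
The converse in \cite{SC} needs $X_i$ and $Y_i$ to be independent given $(M,K,W^{i-1})$. They are always independent given $(M,K)$, but conditioning on a parity destroys this. The example shows that the resulting dependence can be worth a positive rate of key.

\section{Main Result}\label{sec:main}
\begin{thm}\label{main}
Fix a problem $(P_X,T,\pi)$.
\begin{enumerate}
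\item If $T$ is rank one, then $\Rc=\Sc_1$, which is the set
\[
\bigcup_{X-(U,V)-Y}\left\{(R,R_0,R_1,\Pi):\ \begin{aligned}R&\ge I(X;U,V)\\ R_0&\ge I(W;V|U)\\ R_0+R_1&\ge I(W;V,Y|U)\\ \Pi&\le\pib(X,Y|U)\end{aligned}\right\}
\]
with nonnegative rates, $|\mathcal U|\le|\mathcal X|+4$, and $|\mathcal V|\le|\mathcal X||\mathcal Y|+3$. Likewise $\Rc^\infty=\Sc_1^\infty$.
\item For every $T$, the sets $\Rc$ and $\Sc_1$ have the same section at $R_1=0$.
\item For every $T$, $\Rc$ is the closure of $\bigcup_m\Sc_m$, and $\Rc^\infty$ is the closure of $\bigcup_m\Sc_m^\infty$. Both regions are the same under all three criteria, and neither shrinks if encoders must be deterministic.
\end{enumerate}
\end{thm}

A pair of separate channels is rank one, so part 1 contains the main theorem of \cite{SC} for real-valued payoffs. Other rank-one channels include any channel whose output determines $X$ or determines $Y$, and the transcript of any finite interactive protocol between a party holding $X$ and a party holding $Y$. Here is one more case.

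\begin{cor}
Suppose that $W=(X,Y)$ with probability $\eps$, and that otherwise both symbols are erased. Then $\Rc$ is given by part 1, with $R_0\ge\eps I(X,Y;V|U)$ and $R_0+R_1\ge\eps I(X,Y;V,Y|U)$.
\end{cor}

\subsection{The rank-one condition is necessary}
A problem is \emph{built on} a channel $T_0(w|a,b)$ if $T(w|x,y)=T_0(w|a(x),b(y))$ for some maps $a(\cdot)$ and $b(\cdot)$. In words, its symbols may have components that the channel ignores.

\begin{thm}\label{nec}
The equality $\Rc^\infty=\Sc_1^\infty$ holds for all problems built on $T_0$ if and only if $T_0$ is rank one.
\end{thm}

For instance, \eqref{sc} can fail when the adversary sees only the parity of one bit from each node.

\subsection{No computable formula covers all channels}
\begin{thm}\label{unc}
There is an algorithm that maps each Turing machine to an integer $N$ and a problem, with $P_X$ uniform on $6N$ bits, $T$ deterministic, and $\pi$ integer-valued, such that:
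\begin{enumerate}
\item if the machine halts, then $(6N,2N,0)\in\Rc^\infty$;
\item if it does not halt, then $(R,2N,0)\notin\Rc^\infty$ for every $R$.
\end{enumerate}
\end{thm}

\begin{cor}
No algorithm takes a problem with rational data, rational rates, and a rational $\eps>0$, and returns $\max\{\Pi:(R,R_0,\Pi)\in\Rc^\infty\}$ to within $\eps$. Nor can membership in $\Rc^\infty$ be expressed, effectively in the problem, as the existence of a law on a finite alphabet satisfying finitely many non-strict inequalities between computable continuous functions.
\end{cor}
\begin{IEEEproof}
The region is closed, so in the non-halting case the optimal payoff at rates $(6N,2N)$ is negative. An approximation algorithm would eventually certify this. If a system of the stated kind is infeasible, a search over finer and finer grids on the simplex eventually certifies that too. Either way we could enumerate the non-halting machines, which is impossible.
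\end{IEEEproof}

The second statement rules out every formula in the style of \eqref{sc}, with any number of auxiliary variables and any computable cardinality bounds.

\section{Achievability proof}\label{sec:ach}
\subsection{Soft covering lemma}
We use a two-layer form of the soft covering lemma \cite{Cuff}. The short proof by Jensen's inequality is standard; see \cite{Hay}.

\begin{lemma}\label{soft}
Fix a law $P$ of $(\mathsf U,\mathsf V,\mathsf Y,\mathsf O)$. Draw $\mathsf U$, then $N_0$ independent words $\mathsf V(k)$ from $P_{\mathsf V|\mathsf U}$, and for each $k$ draw $N_1$ independent words $\mathsf Y(k,l)$ from $P_{\mathsf Y|\mathsf U,\mathsf V(k)}$. Let $Q$ be the average of the laws $P_{\mathsf O|\mathsf U,\mathsf V(k),\mathsf Y(k,l)}$. Then
\begin{equation}\label{softeq}
\E\,\KL(Q\|P_{\mathsf O|\mathsf U})\le\E\log\Big(1+\frac{P(\mathsf O|\mathsf U,\mathsf V)}{N_0P(\mathsf O|\mathsf U)}+\frac{P(\mathsf O|\mathsf U,\mathsf V,\mathsf Y)}{N_0N_1P(\mathsf O|\mathsf U)}\Big).
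\end{equation}
\end{lemma}
\begin{IEEEproof}
By symmetry, the left side is $\E\log[Q(\mathsf O)/P(\mathsf O|\mathsf U)]$ with $\mathsf O$ generated from $(k,l)=(1,1)$. Move the expectation over all other words inside the logarithm.
\end{IEEEproof}

In both applications below, the logarithm of each fraction in \eqref{softeq} is a constant plus a sum of at most $n$ independent bounded terms, and its mean is $-\Omega(n)$. By Hoeffding's inequality the fractions are exponentially small outside an event of exponentially small probability. On that event they are $2^{O(n)}$. So the bound tends to zero.

\subsection{Design of codebook, encoder, and decoder}
We first achieve $\Sc_1$ under {\sc avg}, for any $T$. Fix a chain $X-(U,V)-Y$, a number $\delta\in(0,1)$, and rates with
\[
R=I(X;U,V)+\delta,\qquad R_0>I(W;V|U),\qquad R_0+R_1>I(W;V,Y|U).
\]
We ignore the rounding of codebook sizes.

\emph{Codebook and decoder.} Draw $2^{nR}$ words $U^n(m)$ from $\prod P_U$. For each $m$, draw $2^{nR_0}$ words $V^n(m,k)$ from $\prod P_{V|U}$. For each $(m,k)$, draw $2^{nR_1}$ words $Y^n(m,k,l)$ from $\prod P_{Y|UV}$. The decoder outputs $Y^n(M,K,L)$.

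\emph{Idealized distribution.} Under $Q$, the triple $(M,K,L)$ is uniform and $X^n$ is drawn from $\prod P_{X|UV}$ given the selected words. The decoder and the channel then act as usual. Apply Lemma~\ref{soft} with $\mathsf U,\mathsf Y$ constant, $\mathsf V=(U^n,V^n)$, $\mathsf O=X^n$, $N_0=2^{nR}$, and $N_1=1$. For each $k$, it gives
\begin{equation}\label{cover1}
\E\,\KL(Q_{X^n|K=k}\|P_X^n)\to0,
\end{equation}
where the expectation is over codebooks.

\emph{Encoder.} The likelihood encoder of \cite{SC} is $Q_{M|X^nK}$. It needs little randomness. Indeed, the codebook mean of $Q_{X^n|K=k}$ is $P_X^n$, so \eqref{cover1} gives
\[
\E\,H_Q(M|X^n,K)=nR-\E\,H_Q(X^n|K)+nH(X|U,V)=n\delta+o(1).
\]
By Markov's inequality, $Q(M|X^n,K)\ge2^{-n\sqrt\delta}$ except with mean probability $\sqrt\delta+o(1)$. For each $(x^n,k)$, at most $2^{n\sqrt\delta}$ messages meet this bound. Round their probabilities down to multiples of $2^{-2n\sqrt\delta}$, and assign all remaining mass to a fixed message. The resulting encoder is a deterministic function of $X^n$, $K$, and $2n\sqrt\delta$ additional key bits, which the decoder ignores. By \eqref{cover1} and Pinsker's inequality, the law it induces on $(X^n,M,K,L,Y^n,W^n)$ is within $\sqrt\delta+o(1)$ of $Q$ in mean total variation.

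\subsection{Analysis of the payoff}
Fix $m$ and $i$. Apply Lemma~\ref{soft} to the three layers of the codebook, with $\mathsf O=(W^{i-1},X_i,Y_i)$. The lemma applies because $P_{X|UV}=P_{X|UVY}$. Including the undisclosed current letter in $\mathsf O$, as in \cite{SC}, adds only one bounded term to each sum. Uniformly in $i$, therefore, $Q_{W^{i-1}X_iY_i|M=m}$ is within $o(1)$ in mean total variation of
\[
\Big(\prod_{j<i}P_{W|U=U_j(m)}\Big)P_{XY|U=U_i(m)}.
\]
Under this law the past is useless to the adversary, and the payoff is $\pib(P_{XY|U=U_i(m)})$. Its codebook mean is $\pib(X,Y|U)$. The payoff against the best adversary is Lipschitz in total variation. Hence some codebook has {\sc avg} payoff at least $\pib(X,Y|U)-O(\sqrt\delta)-o(1)$. Letting $\delta\to0$ shows that $\Sc_1\subseteq\Rc$ with deterministic encoders.

To achieve $\Sc_m$, group the letters into super-symbols of length $m$. A super-action of the adversary is a list of maps $z_i:\mathcal W^{i-1}\to\mathcal Z$ for $i\in[m]$, with payoff
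\[
\E\Big[\sum_{i=1}^m\pi(x_i,y_i,z_i(W^{i-1}))\,\Big|\,X^m=x^m,\,Y^m=y^m\Big].
\]
Since the channel is memoryless, expected payoffs in the two problems agree. The one-letter region of the new problem is $m\Sc_m$. Taking $R_1$ large also achieves $\Sc_m^\infty$. The other two criteria are handled in Appendix~\ref{app:crit}.

\subsection{Proof of Lemma~\ref{template}}\label{sec:templ}
Take $k$ generations, each consisting of $k$ independent copies of the template with their channel outputs. Assign letter $r$ of each copy in generation $g$ to block $g+r-1$. The blocks are consecutive time intervals, each as long as the number of letters assigned to it. The total length is $n=mk^2$, and we let $k\to\infty$.

Draw an i.i.d.\ source $X^n$ independently of the copies. In each block, choose uniformly among the bijections from letters to times that maximize the number of agreements between the letters' source symbols and $X^n$. Let $U$ be the list of bijections. Since the source is i.i.d., $U$ is uniform and independent of the copies. Let $(\tilde X_i,Y_i,\tilde W_i)$ be the letter placed at time $i$, and let $\mathbf V$ list the variables $V$ of all copies. The pair $(X^n,U)$ depends on the copies only through their source symbols, so $X^n-(U,\mathbf V)-Y^n$.

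All but at most $2(m-1)$ blocks contain $k$ letters of each index $r$. By the law of large numbers, the expected number of times with $X_i\ne\tilde X_i$ is $o(n)$. At these times draw $W_i$ afresh from $T(\cdot|X_i,Y_i)$, and elsewhere put $W_i=\tilde W_i$. Then $W^n$ is a channel output for $(X^n,Y^n)$. Let $\Delta$ list the disagreement times and the values of $W_i$ there. Then $H(\Delta)=o(n)$, and $W^{i-1}$ is a function of $(\tilde W^{i-1},\Delta)$. In particular,
\[
I(W^n;\mathbf V|U)\le I(\tilde W^n;\mathbf V|U)+H(\Delta)=k^2I(W^m;V)+o(n),
\]
where the last mutual information refers to the template.

Next fix $U=u$ and an index $r$. Let $i_1<i_2<\cdots$ be the times carrying an $r$th letter, and let $\Gamma_a$ consist of $\tilde W^{i_a-1}$ and the pairs $(\tilde X,Y)$ at times $i_1,\dots,i_{a-1}$. Different copies stay independent given $\tilde W^{i_a-1}$, so
\[
I(\tilde X_{i_a},Y_{i_a};\Delta|\tilde W^{i_a-1})\le I(\tilde X_{i_a},Y_{i_a};\Delta|\Gamma_a)=H(\Delta|\Gamma_a)-H(\Delta|\Gamma_a,\tilde X_{i_a},Y_{i_a}).
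\]
The sum over $a$ is at most $H(\Delta|U=u)$, because $\Gamma_{a+1}$ contains $(\Gamma_a,\tilde X_{i_a},Y_{i_a})$. Hence $\sum_iI(\tilde X_i,Y_i;\Delta|U,\tilde W^{i-1})\le mH(\Delta)=o(n)$. Pinsker's inequality now gives
\[
\sum_i\pib(X_i,Y_i|U,W^{i-1})\ge\sum_i\pib(\tilde X_i,Y_i|U,\tilde W^{i-1},\Delta)-o(n)=\sum_i\pib(\tilde X_i,Y_i|U,\tilde W^{i-1})-o(n).
\]
The last sum is $k^2$ times the total payoff of the template. Since $I(X^n;U,\mathbf V)\le nH(P_X)$, the lemma follows from $\Sc_n^\infty\subseteq\Rc^\infty$.

\section{Converse Proof}\label{sec:conv}
Both {\sc whp} and {\sc min} imply {\sc avg}, so it suffices to treat {\sc avg}. Every code satisfies $X^n-(M,K)-Y^n$ and
\begin{equation}\label{ncode}
nR\ge I(X^n;M,K),\qquad nR_0\ge I(W^n;K|M),\qquad n(R_0+R_1)\ge I(W^n;K,L|M).
\end{equation}
As $Y^n$ is a function of $(M,K,L)$, the choice $(U,V)=(M,K)$ places the code's rates and payoff in $\Sc_n$. For unrestricted decoders, omit the inequality involving $R_1$ here and below. This gives the converse to part 3.

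For part 1, let $J$ be an independent uniform index in $[n]$. Put $U=(M,W^{J-1},J)$, $V=K$, and $(X,Y,W)=(X_J,Y_J,W_J)$. When $T$ is rank one,
\[
P(x^n,y^n|m,k,w^{j-1})\ \propto\ \Big[P(x^n|m,k)\prod_{i<j}\alpha_{w_i}(x_i)\Big]\Big[P(y^n|m,k)\prod_{i<j}\beta_{w_i}(y_i)\Big],
\]
so $X-(U,V)-Y$. For every channel we have $X_j-(M,K,X^{j-1})-W^{j-1}$. Therefore \eqref{ncode} yields
\begin{align*}
nR&\ge\textstyle\sum_jI(X_j;M,K,X^{j-1})\ge\sum_jI(X_j;M,K,W^{j-1})=nI(X;U,V),\\
nR_0&\ge\textstyle\sum_jI(W_j;K|M,W^{j-1})=nI(W;V|U),\\
n(R_0+R_1)&\ge\textstyle\sum_jI(W_j;K,Y_j|M,W^{j-1})=nI(W;V,Y|U).
\end{align*}
The payoff of the code is $\pib(X,Y|U)$.

For the cardinalities, apply Carath\'eodory's theorem to $U$, preserving $P_X$ and the four quantities in the region. Then apply it to $V$ for each $u$, preserving $P_{XY|U=u}$ and the conditional entropies $H(X|V)$, $H(W|V)$, and $H(W|Y,V)$. This gives the stated bounds and shows that $\Sc_1$ and $\Sc_1^\infty$ are closed.

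For part 2, take $V=(K,L)$ instead. Now $Y$ is a function of $(U,V)$, so the Markov chain holds for every $T$. The same steps give $(R,R_0+R_1,0,\Pi)\in\Sc_1$. Let $R_1\to0$ and use closedness. This completes the proof of Theorem~\ref{main}.

\section{Channels that are not rank one}\label{sec:other}
We prove Theorem~\ref{nec}. A problem built on a rank-one channel has a rank-one channel, so one direction follows from Theorem~\ref{main}.

Suppose that $T_0$, with inputs in $\mathcal A\times\mathcal B$, is not rank one. Delete outputs that never occur, and merge outputs whose matrices are proportional. The merged output is a sufficient statistic, so neither region changes.

\subsection{A template of length two}
Let $D$ be uniform on $\mathcal A\times\mathcal B$. Obtain $(A,B)$ from $D$ by resampling each coordinate uniformly with probability $1/2$, independently. The matrix $P_{AB|D}$ is positive and invertible. Let $W_1$ be the output of $T_0$ for $(A,B)$. The laws $P_{D|W_1=w}$ are distinct, so we can choose a function $\ell(d)\in[\frac14,\frac12]$ for which the numbers $\E[\ell(D)|W_1=w]$ are distinct.

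Choose an output $w^*$ whose matrix has rank at least two. Given $W_1=w^*$ and a fixed value $d^*$ of $D$, the variables $A$ and $B$ are dependent. Choose $a^*$ such that $\one\{A=a^*\}$ and $B$ are dependent under this conditioning. A channel that ignores its first input is rank one, so we can also choose $a_0,a_1,b_0$ with $T_0(\cdot|a_0,b_0)\ne T_0(\cdot|a_1,b_0)$. For a small $\eps\in(0,\frac14]$, let $C$ be a bit with
\[
\Pp[C=1|D,A,B,W_1]=\ell(D)+\eps\,\one\{A=a^*\}.
\]
The template has $V=D$ and two letters:
\begin{itemize}
\item $X_1=(1,D,A)$ and $Y_1=(1,D,B)$, with channel inputs $(A,B)$;
\item $X_2=(2,D,C)$ and $Y_2=(2,D,B)$, with channel inputs $(a_C,b_0)$.
\end{itemize}
Let $P_X$ be the average of the laws of $X_1$ and $X_2$.

Index the adversary's beliefs by $i\in\{\circ\}\cup\mathcal W$. Let $p_\circ=P_{X_1Y_1}$ and $p_w=P_{X_2Y_2|W_1=w}$, with weights $\mu_\circ=\frac12$ and $\mu_w=\frac12\Pp[W_1=w]$. Put $r_\circ=I(W_1;D)$ and $r_w=I(W_2;D|W_1=w)$. The key rate of the template is $r=\sum_i\mu_ir_i$.

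\subsection{The cost of imitating the template}
For a law $p$ of $(X,Y)$, let $c(p)=\min\{I(W;V):X-V-Y\}$. This is $H(W)$ minus the largest average output entropy over decompositions of $p$ into product laws. The product laws form a compact set, so the minimum is attained and $c$ is lower semicontinuous. For a probability vector $\lambda$, write $p_\lambda=\sum_i\lambda_ip_i$.

\begin{lemma}\label{cost}
If $\eps$ is small enough, there is $\eta>0$ such that $c(p_\lambda)\ge\sum_i\lambda_ir_i+\eta\lambda_{w^*}$ for all $\lambda$.
\end{lemma}
\begin{IEEEproof}
Any admissible $V$ determines the first two coordinates, which $X$ and $Y$ share. Conditioning on the first coordinate can therefore only lower $I(W;V)$, and $c(p_\circ)\ge r_\circ$. So we may assume $\lambda_\circ=0$. Give $W_1$ the law $\lambda$, keeping the conditional law of everything else. Then
\[
c(p_\lambda)\ge I(W_2;D)=\sum_w\lambda_wr_w+I(W_1;W_2)-I(W_1;W_2|D).
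\]
Let $\gamma=1-\sum_w\lambda_w^2$. The constants $c_1,c_2>0$ below do not depend on $\lambda$ or on small $\eps$. The numbers $\Pp[C=1|W_1=w]$ are uniformly separated, so Pinsker's inequality gives $I(W_1;W_2)\ge c_1\gamma$. For each fixed $w$,
\[
I(W_1;W_2|D)\le\E\,\KL(P_{C|D,W_1}\|P_{C|D,W_1=w})\le c_2\eps^2(1-\lambda_w),
\]
because the two Bernoulli parameters lie in $[\frac14,\frac34]$ and differ by at most $\eps$. Averaging over $w\sim\lambda$ gives the bound $c_2\eps^2\gamma$. Thus, for small $\eps$,
\begin{equation}\label{gap}
c(p_\lambda)-\sum_w\lambda_wr_w\ge\tfrac12c_1\gamma\ge\tfrac12c_1\lambda_{w^*}(1-\lambda_{w^*}).
\end{equation}
At the vertex $\lambda_{w^*}=1$, the left side is positive. Otherwise some admissible $V$ would be independent of $W_2$ given $D$, and hence of $C$ given $D$. Then $C$ and $B$ would be independent given $D$, contrary to the choice of $a^*$. By lower semicontinuity, the left side is bounded away from zero near that vertex. Together with \eqref{gap}, this proves the lemma.
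\end{IEEEproof}

\subsection{The payoff function}
Define
\[
f(p)=\max_\lambda\Big\{\sum_i\lambda_ir_i+\eta\lambda_{w^*}-\beta\|p-p_\lambda\|_1\Big\}.
\]
By linear programming duality, $f$ is the minimum of finitely many affine functions. So $f=\pib$ for a payoff with a finite action set. By Lemma~\ref{cost}, compactness, and lower semicontinuity, $f\le c+\frac12\eta\mu_{w^*}$ everywhere once $\beta$ is large enough. Every point of $\Sc_1^\infty$ then satisfies
\[
\Pi\le\E\,c(P_{XY|U})+\tfrac12\eta\mu_{w^*}\le R_0+\tfrac12\eta\mu_{w^*}.
\]
By Lemma~\ref{template}, however, $\Rc^\infty$ contains a point with $R_0=r$ and $\Pi=\sum_i\mu_if(p_i)\ge r+\eta\mu_{w^*}$. This proves Theorem~\ref{nec}.

\section{Uncomputability}\label{sec:unc}
The proof of Theorem~\ref{unc} runs many cells of the example in Section~\ref{sec:example} in parallel. We will see that a code can meet the key budget only by replaying its previews. This defines permutations of the time indices, and the payoff tests those permutations.

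\subsection{Subgroup tests}
A \emph{test} consists of a finite set $\Sigma$, a ball $\Lambda$ of radius at least one about the identity $e$ in the free group on $\Sigma$, and a family $\Fc$ of subsets of $\Lambda$. If the free group acts on a finite set $\Omega$, a point $\omega$ \emph{passes} when $\{g\in\Lambda:g\omega=\omega\}\in\Fc$.

\begin{thm}[{\cite[Thms.~7.3 and~7.4]{BCLV}, \cite[Thm.~1.1]{BCV}}]\label{bclv}
An algorithm maps each Turing machine to a test with the following properties. If the machine halts, there is an action on a nonempty finite set in which every point passes. Otherwise the supremum, over finite actions, of the fraction of passing points is less than one.
\end{thm}

The cited tests choose at random among finitely many challenges. To get our form, take the conjunction of the challenges of positive probability and enlarge their word sets to a ball.

\subsection{Design of the source, channel, and payoff}
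Fix a test. A \emph{tag} is a string of $1+|\Lambda|$ bits. The receiver's symbol will contain two tag vectors, $\tau=(\tau_g)_{g\in\Lambda}$ and $\tau'=(\tau'_g)_{g\in\Lambda}$. Let $\xi$ be the first bit of $\tau_e$.

A \emph{port} is an element $s\in\Sigma\cup\{e\}$. Put $\Lambda_s=\{g\in\Lambda:gs\in\Lambda\}$. The \emph{payload} of port $s$ is $(\tau_{gs})_{g\in\Lambda_s}$ in the preview and $(\tau'_g)_{g\in\Lambda_s}$ in the replay. Both are binary strings of the same length $\ell_s$. Let $N=4\sum_s\ell_s$.

A \emph{pad} $F$ consists of a string $\phi_s\in\{0,1\}^{\ell_s}$ and an integer $\zeta_s\in[N+1]$ for each port. Given a pad and the payloads, list the bits of all strings $\phi_s$ and $\phi_s\oplus(\text{payload of }s)$ in a fixed order as $b_1,\dots,b_{N/2}$. If $b_t$ comes from port $s$, assign the \emph{cells} $t$ and $N+1-t$ to that port, and define their \emph{selectors} by
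\[
S_t=b_t\one\{\zeta_s\le t\},\qquad S_{N+1-t}=b_t\one\{\zeta_s>t\}.
\]
\begin{property}\label{sel}
\begin{enumerate}
\item[(a)] For fixed payloads and a uniform pad, $\Pp[S_t=1]=\theta_t:=t/(2N+2)$ for all $t\in[N]$.
\item[(b)] The selectors of a port determine its payload.
\item[(c)] Join two cells of a port if their selectors are never both one. The resulting graph on the port's cells is connected.
\end{enumerate}
\end{property}
Part (a) is immediate, and (b) follows from $b_t=S_t+S_{N+1-t}$. For (c), cells $t$ and $N+1-u$ of the same port are joined whenever $t\le u\le N/2$.

The source $X=(D,A,D',A')$ is uniform, where $A,A'$ have one bit per cell and $D,D'$ have two. The receiver's symbol is
\[
Y=(\hat D,B,F,\tau,\hat D',B',F',\tau'),
\]
where $\hat D,\hat D'$ have two bits per cell, $B,B'$ have one, and $F,F'$ are pads. Let $S$ and $S'$ be the selectors computed from $(F,\tau)$ and $(F',\tau')$. Put $G_t=S_tA_t\oplus B_t$ and $G'_t=S'_tA'_t\oplus B'_t$. Write $D(G)=(D_t(G_t))_t$ and $\DD=(D,D')$. Define
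\begin{gather*}
W=(G,D(G),\xi,D',A',G',F',\tau'),\\
\Theta=(G',D'(G'),\tau'),\qquad \Phi=(G,D,\xi,D'(\bar G'),A',F').
\end{gather*}
A \emph{violation} occurs if $\hat\DD\ne\DD$ or $\{g:\tau_g=\tau_e\}\notin\Fc$. The adversary chooses two maps $z_1,z_2$, and
\[
\pi=2-\one\{\text{violation}\}-n_\Phi\one\{z_1(\Theta)=\Phi\}-n_F\one\{z_2(\tau)=F\},
\]
where $n_\Phi$ and $n_F$ are the alphabet sizes of $\Phi$ and $F$. Then $\pib\le0$. Its zero set $\Pc$ consists of the laws under which violations have probability zero, $\Phi$ is uniform and independent of $\Theta$, and $F$ is uniform and independent of $\tau$.

\subsection{From an action to a code}
Suppose that every point of a finite action on $\Omega$ passes. Color $\Omega$ with at most $|\Lambda|$ colors so that $\omega$ and $g\omega$ have different colors whenever $g\in\Lambda$ and $g\omega\ne\omega$. Greedy coloring does this.

For each generation $r=0,\dots,k$ and each $\omega\in\Omega$, draw independent uniform $D,A,B,F,\xi$. The tag of $(r,\omega)$ is its bit $\xi$ followed by the color of $\omega$, written in $|\Lambda|$ bits. Its tag vector lists the tags of $(r,g\omega)$ for $g\in\Lambda$.

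The template has one letter for each $(r,\omega)$ with $r\ge1$, in order of increasing $r$. The preview of this letter uses the variables and tag vector of $(r,\omega)$. Its replay uses the tag vector of $(r-1,\omega)$. In port $s$, the replay copies $D,A,B,F$ from port $s$ of $(r-1,s^{-1}\omega)$. The payloads of these two ports agree, so the selectors and the bits $G_t$ are copied as well. Set $\hat\DD=\DD$, and let $V$ consist of all the variables $D$.

Each letter has a uniform source symbol, and $X^m-V-Y^m$ holds with $m=k|\Omega|$. The coloring ensures that there are no violations. The variables $G,D(G),D(\bar G),A,F,\xi$ of all pairs $(r,\omega)$ are independent and uniform. Each port is replayed at most once, and the bit $\xi$ of $(r,\omega)$ is first disclosed by letter $(r,\omega)$. So the coordinates forming $\Phi$ in a letter do not enter its $\Theta$ or any earlier disclosure. Likewise its pad $F$ is independent of its $\tau$ and of the earlier disclosures. The payoff is therefore zero.

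Since $H(V)/m=2N(k+1)/k$, Lemma~\ref{template} gives $(6N,2N,0)\in\Rc^\infty$. This proves part 1 of Theorem~\ref{unc}.

\subsection{From a code to an action}
Suppose that $(R,2N,0)\in\Rc^\infty$. Take a sequence of codes with $n\to\infty$, $H(K)\le2Nn+o(n)$, and payoff at least $-o(1)$. We construct actions on $[n]$ in which all but $o(n)$ points pass. By Theorem~\ref{bclv}, this proves part 2.

\emph{Step 1: Consequences of the key budget.} Let $J$ be uniform on $[n]$ and $U=(M,W^{J-1},J)$. Symbols without a time index are taken at time $J$. Under any law in $\Pc$,
\begin{equation}\label{onP}
I(W;\DD)=N+H(D')=2N+I(D';\Theta)\ge2N+\frac1{2N}H(G').
\end{equation}
The equalities follow from the uniformity of $\Phi$ given $\Theta$. For the inequality, Lemma~\ref{cell} gives $I(D';\Theta)\ge\frac12H(G'_t)$ for each cell $t$. Under any law in $\Pc$, also, $(\xi,A',F')$ is uniform and independent of $(\DD,\tau')$, and $\Pp[S_t=1]=\theta_t$.

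Since $\E\,\pib(P_{XY|U})\to0$, the distance from $P_{XY|U}$ to $\Pc$ tends to zero in probability. By continuity, \eqref{onP} and the entropy form of the uniformity statement hold for the code up to $o(1)$, with all terms conditioned on $U$. Similarly $\Pp[S_t=1]=\theta_t+o(1)$, and violations have probability $o(1)$.

The variables $\DD_j$ and $\hat\DD_j$ are independent given $(M,K)$, so Fano's inequality gives $H(\DD|M,K,J)=o(1)$. Therefore
\[
2N+o(1)\ge I(W;K|U)\ge I(W;\DD|U)+I(W;K|\DD,U)-o(1).
\]
Comparison with \eqref{onP} shows that
\begin{equation}\label{knows}
H(G'|U)=o(1)
\end{equation}
and $I(W;K|\DD,U)=o(1)$. Since $(\xi,A',F',\tau')$ is part of $W$, the latter gives
\begin{equation}\label{fresh}
H(\xi,A',F'|\tau',K,U)\ge\log n_0-o(1),
\end{equation}
where $n_0$ is the alphabet size of $(\xi,A',F')$.

\emph{Step 2: An inequality for unions.} From now on, condition on $(M,K)=v$, so that $X^n$ and $Y^n$ are independent. Let $\delta_j$ be the probability of a violation at time $j$, plus the mean total variation distance between the uniform law and the law of $(\xi_j,A'_j,F'_j)$ given $(\tau'_j,W^{j-1})$. By \eqref{fresh} and Pinsker's inequality, $\sum_j\delta_j$ has mean $o(n)$ over $v$. By Property~\ref{sel}(a),
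\begin{equation}\label{mart}
\E\big|\Pp[S'_{j,t}=1|W^{j-1}]-\theta_t\big|\le\delta_j,\qquad \E\big|\Pp[\xi_j=1|W^{j-1}]-\tfrac12\big|\le\delta_j.
\end{equation}
Note that $S'_j$, $\xi_j$, and $A'_j$ are functions of $W_j$.

View $A^n$ and $A'^n$ as arrays indexed by $[n]\times[N]$, and view the selector arrays $S$ and $S'$ as random subsets of that index set. For fixed subsets $E,E'$, define
\[
\varphi(E,E')=\sum_jH\big(A'_j[E']\,\big|\,A[E],\DD^n,A'^{j-1}\big).
\]
Here $A[E]$ denotes the entries of $A^n$ in $E$, and $A'_j[E']$ the entries of row $j$ of $A'^n$ in $E'$. Put
\[
\Delta=\E\,\varphi(S,S')+H(\DD^n)+\big(nN-H(A'^n)\big).
\]
The three terms are nonnegative, and each has mean $o(n)$ over $v$. For the last two, this follows from Step 1. For the first, the independence of $X^n$ and $Y^n$ gives
\[
\E\,\varphi(S,S')=\sum_jH\big(A'_j[S']\,\big|\,A[S],\DD^n,A'^{j-1},Y^n\big)\le\sum_jH(G'_j|W^{j-1}).
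\]
The inequality holds because the conditioning variables determine $W^{j-1}$, and $(G'_j,Y_j)$ determines $A'_j[S']$. Now use \eqref{knows}.

The chain rule gives
\[
H(A'^n)\le|E|+H(\DD^n)+\varphi(E,E')+nN-|E'|.
\]
Moreover, $\varphi(\bigcup_lE_l,\bigcup_lE'_l)\le\sum_l\varphi(E_l,E'_l)$. Consider any coupling of $k$ copies of the pair $(S,S')$. Let $\mu_t$ be the expected fraction of times $i$ at which $S_{i,t}=0$ in all copies, and define $\mu'_t$ likewise from $S'$. Applying the last two inequalities to the unions of the copies yields
\begin{equation}\label{union}
\sum_t\mu_t\le\sum_t\mu'_t+k\Delta/n.
\end{equation}

Let $p_{i,t}=\Pp[S_{i,t}=1]$. For two independent copies, \eqref{union} and \eqref{mart} give
\[
\sum_{i,t}(1-p_{i,t})^2\le n\sum_t(1-\theta_t)^2+2N\sum_j\delta_j+2\Delta.
\]
By Step 1, the average of $p_{i,t}$ over $i$ and $v$ is $\theta_t+o(1)$. Expanding the squares shows that $\sum_{i,t}(p_{i,t}-\theta_t)^2$ has mean $o(n)$. For each code we may therefore fix a value $v$ with
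\begin{equation}\label{fixv}
\Delta+\sum_j\delta_j+\sum_{i,t}|p_{i,t}-\theta_t|=o(n).
\end{equation}

\emph{Step 3: Each cell is replayed by a permutation.} The next lemma is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{rigid}
Fix $\theta\in(0,1)$. Consider a sequence of pairs $(S,S')$ of random vectors in $\{0,1\}^n$ with
\[
\sum_i\big(|\E S_i-\theta|+|\E S'_i-\theta|\big)=o(n),\qquad H(S')\ge nh(\theta)-o(n).
\]
For a coupling of copies of $(S,S')$, let $\mu$ and $\mu'$ be the expected fractions of coordinates at which all copies of $S$, respectively $S'$, vanish. Suppose that $\mu\le\mu'+o(1)$ for every sequence of couplings of two or three copies. Then there are permutations $\rho$ of $[n]$ with $\sum_i\Pp[S_i\ne S'_{\rho(i)}]=o(n)$.
\end{lemma}

We show by induction on $t$ that there are permutations $\rho_t$ with
\begin{equation}\label{match}
\sum_i\Pp[S_{i,t}\ne S'_{\rho_t(i),t}]=o(n).
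\end{equation}
Take any sequence of couplings of two or three copies of column $t$ of $(S,S')$, and extend them to the full arrays. By induction, $\mu_u=\mu'_u+o(1)$ for $u<t$. Adjoin a fixed number $d$ of independent copies. By \eqref{mart} and \eqref{fixv}, this multiplies $\mu_u$ and $\mu'_u$ by $(1-\theta_u)^d$, up to $o(1)$. Since $\theta_u$ increases with $u$, inequality \eqref{union} gives
\[
(1-\theta_t)^d(\mu_t-\mu'_t)\le(N-t)(1-\theta_{t+1})^d+o(1),
\]
where the first term on the right is zero for $t=N$. Letting $n\to\infty$ and then $d\to\infty$ gives $\mu_t\le\mu'_t+o(1)$. Also, \eqref{mart} implies that column $t$ of $S'$ has entropy at least $\sum_jH(S'_{j,t}|W^{j-1})=nh(\theta_t)-o(n)$. Lemma~\ref{rigid} now gives \eqref{match}.

\emph{Step 4: One permutation per port.} Let $t,u$ be joined as in Property~\ref{sel}(c), and suppose that $j=\rho_t(i)$ differs from $j'=\rho_u(i)$. Applying \eqref{mart} at the later of the two times, and then at the earlier, gives
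\[
\Pp[S'_{j,t}=S'_{j',u}=1]\ge\theta_t\theta_u-\delta_j-\delta_{j'}.
\]
But $S_{i,t}$ and $S_{i,u}$ are never both one. By \eqref{fixv} and \eqref{match}, there can be only $o(n)$ such $i$. By connectedness, \eqref{match} holds with a single permutation $\rho^s$ for all cells of port $s$. By Property~\ref{sel}(b), the preview payload of port $s$ at time $i$ equals the replay payload at time $\rho^s(i)$, with failure probabilities summing to $o(n)$.

\emph{Step 5: The action passes the test.} Let $s\in\Sigma$ act on $[n]$ by $si=(\rho^e)^{-1}(\rho^s(i))$. Comparing ports $s$ and $e$ gives $\tau_{i,gs}=\tau_{si,g}$ whenever $g,gs\in\Lambda$, again with failure probabilities summing to $o(n)$. The same relation, read at time $s^{-1}i$, handles inverse generators. Induction on the length of a reduced word gives
\begin{equation}\label{transport}
\sum_i\Pp[\tau_{i,g}\ne\tau_{gi,e}\text{ for some }g\in\Lambda]=o(n).
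\end{equation}
By \eqref{mart}, applied in time order, the event that $\xi_i=1$ and $\xi_j=0$ for all $j\in\Lambda i\setminus\{i\}$ has probability at least $2^{-|\Lambda|}-\sum_{j\in\Lambda i}\delta_j$. For all but $o(n)$ points $i$, there is thus an outcome in which this event occurs, the failure in \eqref{transport} does not, and there is no violation at time $i$. In that outcome,
\[
\{g\in\Lambda:gi=i\}=\{g\in\Lambda:\tau_{i,g}=\tau_{i,e}\}\in\Fc.
\]
So all but $o(n)$ points pass, and Theorem~\ref{unc} is proved.

\section{Conclusion}
The formula of Schieler and Cuff is exact for every disclosure channel that preserves the conditional independence of the two nodes' actions, that is, for every rank-one channel. Any other channel, applied to suitable components of the symbols, lets the nodes do better. For general channels the optimal payoff cannot be computed. The obstruction comes from the decoder's private randomness, since a single-letter region holds for every channel when that randomness has rate zero.

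Theorem~\ref{nec} enlarges the symbol alphabets, and the channel in Theorem~\ref{unc} depends on the Turing machine. We do not know whether the optimal payoff is uncomputable for the problems built on each fixed channel that is not rank one.

\appendices
\section{Proof of Lemma~\ref{rigid}}\label{app:rigid}
First couple two copies that share $S$ and are conditionally independent given $S$. With $f_j=\E[S'_j|S]$, we have
\[
\mu=1-\theta+o(1),\qquad \mu'=1-\theta-\frac1n\sum_j\E f_j(1-f_j)+o(1).
\]
Hence $\sum_j\E f_j(1-f_j)=o(n)$, and so $H(S'|S)\le\sum_j\E\,h(f_j)=o(n)$. It follows that $H(S)\ge nh(\theta)-o(n)$. Together with the assumption on the marginals, this gives $\KL(P_S\|\mathrm{Bern}(\theta)^n)=o(n)$.

Marton's inequality \cite{Mar} states that a law on $\{0,1\}^n$ can be coupled with a product law at expected Hamming distance at most $\sqrt{n\,\KL\cdot(\ln2)/2}$, where $\KL$ is its relative entropy from the product law. So we may adjoin an i.i.d.\ $\mathrm{Bern}(\theta)$ vector $\Xi$ with $\sum_i\Pp[S_i\ne\Xi_i]=o(n)$.

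The rest is a three-query dictatorship test in the manner of H\aa stad \cite{Has}. Let $\sigma^2=\theta(1-\theta)$ and $\chi(x)=(\theta-x)/\sigma$. The products $\chi_I(\Xi)=\prod_{i\in I}\chi(\Xi_i)$ form an orthonormal basis. Choose $\kappa\in(0,1)$ with $\kappa\max|\chi|^3\le1$. Couple three copies of $\Xi$, independently across coordinates, using the density $1+\kappa\chi(x_1)\chi(x_2)\chi(x_3)$ with respect to $\mathrm{Bern}(\theta)^3$. Draw a copy of $(S,S')$ given each of them, conditionally independently. The three copies are pairwise independent, and
\[
\E[\chi_I(\Xi^{(1)})\chi_{I'}(\Xi^{(2)})\chi_{I''}(\Xi^{(3)})]=\kappa^{|I|}\one\{I=I'=I''\}.
\]
Expand $(\E S'_j-\E[S'_j|\Xi])/\sigma=\sum_{I\ne\emptyset}\hat g_j(I)\chi_I(\Xi)$. Then
\[
\mu=(1-\theta)^3+\sigma^3\kappa+o(1),\qquad \mu'=(1-\theta)^3+\frac{\sigma^3}n\sum_j\sum_{I\ne\emptyset}\kappa^{|I|}\hat g_j(I)^3+o(1).
\]
Let $v_j=\mathrm{Var}(S'_j)/\sigma^2$. These numbers are bounded, $\sum_j|v_j-1|=o(n)$, and $\sum_I\hat g_j(I)^2\le v_j$. Let $c_j=\max_i\hat g_j(\{i\})$, attained at $i=\iota(j)$. The inequality $\mu\le\mu'+o(1)$ implies
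\[
\frac1n\sum_jv_j\max\{c_j,\kappa\sqrt{v_j}\}\ge1-o(1).
\]
Since $|c_j|\le\sqrt{v_j}$ and $\kappa<1$, this forces $\sum_j|c_j-1|=o(n)$. Now $c_j=\mathrm{Cov}(S'_j,\Xi_{\iota(j)})/\sigma^2$, so
\[
\sum_j\Pp[S'_j\ne\Xi_{\iota(j)}]=\sum_j\big(\sigma^2(v_j+1-2c_j)+(\E S'_j-\theta)^2\big)=o(n).
\]
By Fano's inequality, $H(S')\le|\iota([n])|\,h(\theta)+o(n)$. The image of $\iota$ therefore has $n-o(n)$ points. Change $\iota$ at $o(n)$ points to make it a permutation, and take $\rho=\iota^{-1}$.

\section{The {\sc whp} and {\sc min} criteria}\label{app:crit}
Fix a code of length $n$ with a deterministic encoder and {\sc avg} payoff $\Pi$. We show that its rates and payoff can be approached under the other criteria, still with deterministic encoders.

For {\sc whp}, run $k$ independent copies in succession. Let $\psi(m)$ be the least expected payoff per letter that an adversary can obtain in one copy given $M=m$. Condition on all $k$ messages and on everything in the copies before copy $b$. The expected payoff per letter in copy $b$ is then at least $\psi(M_b)$, whatever the adversary does. The variables $\psi(M_b)$ are i.i.d.\ with mean $\Pi$. Azuma's inequality and the law of large numbers show that the overall payoff exceeds $\Pi-\eps$ with probability tending to one, uniformly over adversaries. Fewer than $n$ leftover letters do not affect this.

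For {\sc min}, fix a large $k_0$. Use additional key to draw an offset uniformly from $\{0,\dots,nk_0-1\}$, and include it in the message. For blocklength $n'$, run $\lfloor n'/n\rfloor-k_0$ consecutive independent copies after the offset. At most $n(k_0+1)$ times remain. At each of them, send $X_i$ under a one-time pad. Let the receiver use fresh key bits to draw $Y_i$, within total variation $\eps$, from the conditional law associated with the code's time-averaged $P_{XY}$. By concavity of $\pib$, the payoff at such a time is at least $\Pi-O(\eps)$. The additional key and message lengths do not grow with $n'$.

For each time $i$, the probabilities of occupying two given positions within a copy differ by at most $1/(nk_0)$. So the expected payoff at every time is at least $\Pi-O(\eps+1/k_0)$. Let $n'\to\infty$, and then $\eps\to0$ and $k_0\to\infty$.

\end{document}
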